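# Tensor Robust PCA via Scaled Gradient Descent: Outlier Tolerance Independent of the Tube Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor robust principal component analysis (RPCA) separates a low-rank tensor from sparse outliers of arbitrary size. Under the tensor singular value decomposition (t-SVD), known guarantees against adversarial outliers deteriorate with the tube length $n_3$. When all Fourier slices have rank $r$, the tolerated fraction is at most of order $1/(n_3r)$. For the scaled gradient descent (ScaledGD) method of Wu (2025), it is at most of order $1/(n_3^3r^2\kappa^2)$, where $\kappa$ is the condition number. We equip ScaledGD with an initialization that temporarily discards unreliable frequencies, and prove linear convergence at a constant rate under a deterministic spread condition. This condition is implied by the hypotheses of Wu's theorem. For tensors with random singular subspaces, it holds up to an adversarial fraction of order $1/(r\kappa^2\log(2r\kappa))$, which depends on neither $n_3$ nor the transform. We also show that no algorithm can achieve such a guarantee from incoherence alone.

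## 1 Introduction

Videos, hyperspectral images and multichannel recordings are three-way arrays whose third mode is often long. The t-SVD models such an array by transforming its third mode and requiring each resulting slice to have low rank (Kernfeld et al., 2015). Outliers, however, are sparse before the transform, and a single one can affect every slice. This paper asks whether the tolerable fraction of outliers must shrink as the third mode grows.

### 1.1 Tensor RPCA

We observe
$$\mathcal Y=\mathcal X_\star+\mathcal S_\star\in\mathbb R^{n_1\times n_2\times n_3}.$$
The transformed slices of $\mathcal X_\star$ have ranks $r_k$, with maximum $r$ and sum $s_r$. The tensor $\mathcal S_\star$ occupies at most an $\alpha$-fraction of each row and each column of every frontal slice. Its support and values may depend on $\mathcal X_\star$.

Wu (2025, Theorem 1) gives a linear convergence guarantee for ScaledGD when $\mathcal X_\star$ is $\mu$-incoherent and
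$$\alpha\le \frac{n_3\sqrt{(n_1\wedge n_2)n_2}}{10^4\mu s_r^{1.5}\kappa(n_1+n_2n_3)}\wedge\frac{n_3}{10^5\mu^2s_r^2\kappa^2}.\tag{1}$$
In that normalization $\mu\ge n_3$ always holds (Section 3.1). Hence, when all $r_k=r$, condition (1) forces $\alpha\lesssim 1/(n_3^3r^2\kappa^2)$.

Wu also restricts each mode-3 tube to $\alpha n_3$ outliers. Since (1) gives $\alpha n_3<1$, that restriction, read literally, admits only $\mathcal S_\star=0$. We drop it throughout.

### 1.2 Main Contributions

The usual analysis requires the spectral initialization to be accurate at every frequency, and an adversary can prevent this. Take the discrete Fourier transform (DFT) and $\kappa=1$, and add a constant of typical entry size to an $\alpha$-fraction of the mode-3 tubes. The zero frequency is then perturbed by about $\alpha\sqrt{rn_3}$ times the norm of the signal there.

By Parseval's identity, however, only a few frequencies can be damaged so badly. Our initialization sets the most suspicious frequencies to zero. The resulting error is a piece of $\mathcal X_\star$ itself, so it is diffuse and interferes little with outlier removal. This allows us to halve the budget of discarded frequencies in each round.

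**Theoretical guarantees.** We prove the following.

- *A deterministic guarantee.* Under a spread condition on $\mathcal X_\star$, ScaledGD with step size $\eta$ converges at rate $1-0.75\eta$ (Theorem 1). It needs no thresholds tuned to $\mathcal X_\star$.
- *Incoherent tensors.* The spread condition holds if $\alpha\le n_3/(10^5\mu s_rr\kappa^2)$. This exceeds (1) by a factor of at least $\mu s_r/r$, which is at least $n_3^2$ when all $r_k=r$ (Corollary 1). From incoherence alone, recovery is impossible at $\alpha=1/(n_3r)$ (Proposition 1).
- *Random singular subspaces.* For every transform, the spread condition holds with high probability up to $\alpha\asymp1/(r\kappa^2\log(2r\kappa))$, provided $n_1\wedge n_2\gtrsim r\kappa^2\log^2(2n_3)$ (Theorem 2).
- *Frequencies of unequal scale.* If rough scales are known, $\kappa$ can be replaced by a bound on the conditioning within each slice (Theorem 3).

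### 1.3 Related Work

**Scaled first-order methods.** Tong et al. (2021) established guarantees for ScaledGD on matrices. Cai et al. (2021) combined it with soft thresholding, and Dong et al. (2023) treated the Tucker format. Wu (2025) and Feng et al. (2025) developed t-SVD versions. We keep their factor updates. For outlier removal we use the sorting operator of Yi et al. (2016), as Tong et al. do.

**Tensor RPCA using the t-SVD.** Lu et al. (2020) allow a constant fraction of outliers, but require their locations to be uniformly random. Deterministic supports are treated by Shen et al. (2020) through convex programming and by Qiu et al. (2022) through alternating projections under incoherence. For the DFT, one can also apply the matrix method of Netrapalli et al. (2014) to the block-circulant matrix of $\mathcal Y$. This tolerates $\alpha\lesssim n_3/(\mu s_r)$ and is the strongest baseline known to us.

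The table takes the DFT, $n_1=n_2=n$ and all $r_k=r$. Each earlier bound is evaluated at the most favorable incoherence.

| Guarantee | Order of tolerated $\alpha$ |
|---|---|
| Wu (2025) | at most $1/(n_3^3r^2\kappa^2)$ |
| Feng et al. (2025) | at most $1/(n_3r)^{3/2}$ |
| Shen et al. (2020), incoherence criterion | $1/(n_3\sqrt{nr})$ |
| Netrapalli et al. (2014), block-circulant form | $1/(n_3r)$ |
| Theorem 2, random singular subspaces | $1/(r\kappa^2\log(2r\kappa))$ |

Theorem 2 improves on all of these once $n_3\gg\kappa^2\log(2r\kappa)$. We claim no improvement for matrices. For worst-case incoherent tensors under the DFT, Corollary 1 remains a factor $r\kappa^2$ below the block-circulant baseline.

**Proof techniques.** Our condition combines the rank–sparsity viewpoint of Chandrasekaran et al. (2011) with the notion of a spread subspace (Guruswami et al., 2010). The initialization is in the spirit of least trimmed squares (Rousseeuw, 1984), applied to frequencies. The proofs use the argument of Wedin (1972), sorting into blocks as in Candès et al. (2006), a potential function in the style of Burkholder (1984), and the Gaussian comparison of Tropp (2012).

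### 1.4 Paper Organization

Section 2 fixes notation, and Section 3 states the algorithm and its guarantees. Section 4 derives Theorems 1 and 2 from three lemmas. Section 5 lists open questions. The appendices contain all remaining proofs.

## 2 Notations and Preliminaries

We write $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$, $n=n_1\wedge n_2$ and $\lambda=\log(2n_3)$. For a matrix, $\|\cdot\|$ is the spectral norm, $\sigma_i(\cdot)$ is the $i$-th singular value (zero beyond the dimension), and $\dagger$ denotes the pseudoinverse. The letters $c,C$ denote positive universal constants. The mode-1 and mode-2 tubes of a tensor are $\mathcal A(:,j,l)$ and $\mathcal A(i,:,l)$, and its lateral slices are $\mathcal A(:,j,:)$.

**The transform.** Let $\Phi\in\mathbb C^{n_3\times n_3}$ be unitary. The convention $\Phi\Phi^H=\ell I$ of Wu (2025) reduces to this one after division by $\sqrt\ell$. So that products of real tensors are real, we assume that the conjugate of each row $k$ of $\Phi$ is again a row, denoted $k'$. This covers the DFT and every real orthogonal transform. We call $\{k,k'\}$ a *class*, and call a set of frequencies *symmetric* if it is a union of classes.

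The transformed slices of $\mathcal A$ are $\bar A_k=\sum_l\Phi_{kl}\mathcal A(:,:,l)$. Thus
$$\mathcal A(:,:,l)=\sum_k\Phi_{kl}^*\bar A_k,\qquad \|\mathcal A\|_F^2=\sum_k\|\bar A_k\|_F^2,$$
where a superscript $*$ denotes entrywise conjugation. A tensor is real exactly when $\bar A_{k'}=\bar A_k^*$ for all $k$. All tensors below are real. The t-product $\mathcal A*\mathcal B$ has transformed slices $\bar A_k\bar B_k$, and $\|\mathcal A\|=\max_k\|\bar A_k\|$. In particular, $\|\mathcal A*\mathcal B\|_F\le\|\mathcal A\|_F\|\mathcal B\|$.

## 3 Main Results

### 3.1 Models and Assumptions

Let $\mathcal X_\star\ne0$, and let $\bar X_{\star,k}=U_kG_kV_k^H$ be compact SVDs of ranks $r_k$. Let $\sigma$ and $\kappa\sigma$ be the smallest and largest diagonal entries among all the $G_k$.

In this notation, $\mu$-incoherence in the sense of Wu (2025) gives, for all $i,j$,
$$\sum_k\|U_k(i,:)\|_2^2\le\frac{\mu s_r}{n_1n_3},\qquad \sum_k\|V_k(j,:)\|_2^2\le\frac{\mu s_r}{n_2n_3}.\tag{2}$$
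Summing the first inequality over $i$ shows that $\mu\ge n_3$.

Fix $0<\alpha\le1/3$ and set $d_i=\lfloor\alpha n_i\rfloor$.

**Definition 1 (Sparsity).** A tensor is $\alpha$-sparse if, for $i=1,2$, each of its mode-$i$ tubes has at most $d_i$ nonzero entries.

Let $\|\mathcal A\|_{(i)}$ be the largest Frobenius norm obtainable by keeping $3d_i$ entries in each mode-$i$ tube of $\mathcal A$. Set $\|\mathcal A\|_\alpha=\|\mathcal A\|_{(1)}\vee\|\mathcal A\|_{(2)}$. These are seminorms bounded by $\|\cdot\|_F$.

Let $\mathsf P_U$ and $\mathsf P_V$ be the orthogonal projections given by $\bar A_k\mapsto U_kU_k^H\bar A_k$ and $\bar A_k\mapsto\bar A_kV_kV_k^H$. For symmetric $B$, let $\mathcal X_B$ be obtained from $\mathcal X_\star$ by zeroing the frequencies outside $B$.

**Definition 2 (Spread).** Let $\theta$ be the smallest number such that
$$\|\mathsf P_U\mathcal A\|_{(1)}\vee\|\mathsf P_V\mathcal A\|_{(2)}\le\theta\|\mathcal A\|_F\quad\text{for all }\mathcal A,$$
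and let
$$\beta=\max_{B\ne\emptyset\text{ symmetric}}\frac{\|\mathcal X_B\|_\alpha}{\sqrt{|B|}\,\sigma}.$$

Both projections fix $\mathcal X_B$. Therefore
$$\|\mathcal X_B\|_\alpha\le\theta\|\mathcal X_B\|_F\qquad\text{and}\qquad\beta\le\sqrt r\,\kappa\theta.\tag{3}$$

### 3.2 Tensor RPCA

Given a tensor $\mathcal A$, select the $2d_i$ entries of largest magnitude in every mode-$i$ tube, for $i=1,2$, breaking ties by index. The operator $\mathsf T_\alpha(\mathcal A)$ keeps the entries selected in both of their tubes and zeroes the rest.

**Algorithm 1 (ScaledGD with trimmed spectral initialization).**

*Input:* $\mathcal Y$, $\Phi$, the ranks $(r_k)$, the level $\alpha$ and the step size $\eta$.

*Initialization.* Set $\mathcal M=0$ and $J=\lfloor\log_2n_3\rfloor$. For $m=2^J,2^{J-1},\dots,1$:

1. Set $\mathcal Z=\mathcal Y-\mathsf T_\alpha(\mathcal Y-\mathcal M)$.
2. Compute $a_k=\sigma_{r_k+1}(\bar Z_k)$ and $b_k=\sigma_1(\bar Z_k)$. With $a_{(m)}$ and $b_{(m)}$ their $m$-th largest values, set
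$$B=\{k:a_k>a_{(m)}\text{ or }b_k>b_{(m)}\}.$$
3. Set $\bar M_k=0$ for $k\in B$. For $k\notin B$, let $\bar M_k$ be a rank-$r_k$ truncated SVD of $\bar Z_k$, chosen so that $\bar M_{k'}=\bar M_k^*$.

Set $\mathcal X_0=\mathcal M$ and factor $\bar M_k=L_kR_k^H$, with $r_k$ columns in each factor.

*Scaled gradient updates.* For $t=0,1,\dots$, set
$$\mathcal S_{t+1}=\mathsf T_\alpha(\mathcal Y-\mathcal X_t),\qquad \mathcal D=\mathcal Y-\mathcal S_{t+1}-\mathcal X_t,$$
and update
$$(L_k,R_k)\leftarrow\big(L_k+\eta\bar D_kR_k(R_k^HR_k)^{-1},\ \ R_k+\eta\bar D_k^HL_k(L_k^HL_k)^{-1}\big).$$
Let $\mathcal X_{t+1}$ have transformed slices $L_kR_k^H$.

The set $B$ is symmetric because conjugate matrices have the same singular values. When all $r_k=r$, the rank input and the factor updates coincide with those of Wu (2025). His analysis inverts the core tensor and so concerns this case.

Selection takes linear time, so each update has the same order of cost as in Wu's algorithm. The initialization uses $J+1$ truncated t-SVDs instead of one.

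**Theoretical guarantees.** Our first theorem involves no randomness.

**Theorem 1.** *Suppose that*
$$\kappa\theta\le\frac1{150}\qquad\text{and}\qquad\beta\le\frac1{15}.\tag{4}$$
*Then, for every $\alpha$-sparse $\mathcal S_\star$ and every $0<\eta\le2/3$, Algorithm 1 is well defined and, for all $t\ge0$,*
$$\|\mathcal X_t-\mathcal X_\star\|_F\le0.03(1-0.75\eta)^t\sigma,\qquad\|\mathcal S_{t+1}-\mathcal S_\star\|_F\le0.075(1-0.75\eta)^t\sigma.\tag{5}$$

Wu's Frobenius bound is $0.03(1-0.6\eta)^t\sigma$ in our normalization. Since $\|\cdot\|_\infty\le\|\cdot\|_F$, his entrywise bounds also follow from (5) after $O(\eta^{-1}\log(n_1n_2))$ further iterations. If an outlier estimate supported inside $\operatorname{supp}(\mathcal S_\star)$ is wanted, it suffices to soft-threshold $\mathcal Y-\mathcal X_t$ at the level of the first bound in (5).

### 3.3 Incoherent Tensors

**Corollary 1.** *If (2) holds and $\alpha\le n_3/(10^5\mu s_rr\kappa^2)$, then (4) holds. In particular, Theorem 1 applies to every $\mu$-incoherent tensor under condition (1).*

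For $\mu\asymp n_3$ and $s_r=n_3r$, this tolerance decays as $1/n_3$. No guarantee based only on incoherence can avoid that decay.

**Proposition 1.** *Let $\Phi$ be the DFT and let $n_1=n_2=n$ be divisible by $n_3r$. There is a tensor $\mathcal X$ with all $r_k=r$, $\kappa=1$ and $\mu=n_3$ that is itself $1/(n_3r)$-sparse. It has at most one nonzero entry per mode-3 tube.*

The observation $2\mathcal X+0=\mathcal X+\mathcal X$ then has two admissible decompositions, so no algorithm can succeed on both.

### 3.4 Tensors with Random Singular Subspaces

The obstruction in Proposition 1 is atypical. We use the tensor analogue of the random orthogonal model of Candès and Recht (2009).

Fix arbitrary ranks $r_k=r_{k'}$ and positive diagonal matrices $G_k=G_{k'}$. For one frequency $k$ in each class, draw $U_k$ and $V_k$ uniformly among matrices with $r_k$ orthonormal columns. They are real if $k=k'$ and complex otherwise. All draws are independent, and $U_{k'}=U_k^*$, $V_{k'}=V_k^*$.

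**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $u\ge1$, and suppose that*
$$\alpha\le\frac{c}{r\kappa^2\log(2r\kappa)}\qquad\text{and}\qquad n\ge C\kappa^2\lambda(r\lambda+u).$$
*Then (4) holds with probability at least $1-8e^{-u}$. On this event, (5) holds simultaneously for all $\alpha$-sparse $\mathcal S_\star$ and all $0<\eta\le2/3$.*

For bounded $r$ and $\kappa$, ScaledGD therefore corrects a constant fraction of outliers chosen by an adversary who has seen $\mathcal X_\star$. This remains true for $n_3$ as large as $\exp(\Omega(\sqrt n))$.

The theorem also covers higher-order tensors with a transform along each of the modes $3,\dots,K$. Merging those modes produces a single transform, their Kronecker product.

### 3.5 Frequencies of Unequal Scale

The condition number may be large only because different frequencies carry different amounts of energy. If their scales are roughly known, this affects only the number of initialization rounds.

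**Theorem 3.** *Suppose we know $\kappa_0\ge1$ and $\tau_k=\tau_{k'}>0$ such that the diagonal entries of $G_k$ lie in $[\tau_k,\kappa_0\tau_k]$. Assume that $\sqrt r\kappa_0\theta\le1/150$ and that $\mathcal S_\star$ is $\alpha$-sparse. Run the initialization with*
$$B=\{k:a_k>\tau_k/2\ \text{ or }\ b_k>(\kappa_0+\tfrac12)\tau_k\}.$$
*After $j$ rounds, $\|\mathcal M-\mathcal X_\star\|_F\le5^{-j}\|\mathcal X_\star\|_F$. If $\lceil\log_5(34\kappa\sqrt{s_r})\rceil$ rounds are used, then (5) holds for $0<\eta\le2/3$.*

## 4 Proof Outline

### 4.1 Proof Outline for Tensor RPCA

The argument has a local part and an initialization part. The hypothesis of the local part does not involve $\kappa$.

**Lemma 1 (Local contraction).** *Let $\mathcal S_\star$ be $\alpha$-sparse, $\theta\le1/150$ and $0<\eta\le2/3$. If $\|\mathcal X_t-\mathcal X_\star\|_F\le0.03\sigma$, then the update is well defined and*
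$$\|\mathcal X_{t+1}-\mathcal X_\star\|_F\le(1-0.75\eta)\|\mathcal X_t-\mathcal X_\star\|_F,\qquad \|\mathcal S_{t+1}-\mathcal S_\star\|_F\le2.5\|\mathcal X_t-\mathcal X_\star\|_F.$$

**Lemma 2 (Guaranteed initialization).** *If $\mathcal S_\star$ is $\alpha$-sparse and (4) holds, then $\|\mathcal X_0-\mathcal X_\star\|_F\le0.03\sigma$.*

Theorem 1 follows from these two lemmas by induction on $t$. They are proved in Appendix B, together with Theorem 3. Appendix C proves Corollary 1 and Proposition 1.

### 4.2 Proof Outline for Random Singular Subspaces

Write $\varepsilon=\sqrt{\alpha\log(1/\alpha)}$.

**Lemma 3 (Spread of random tensors).** *In the model of Section 3.4, let $u\ge1$ and $n\ge C(r+\lambda+u)$. With probability at least $1-8e^{-u}$,*
$$\theta\le C\Big(\varepsilon+\sqrt{\frac{\lambda(r\lambda+u)}n}\Big),\qquad\beta\le C\kappa\Big(\sqrt r\,\varepsilon+\sqrt{\frac{\lambda+u}n}\Big).$$

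The hypotheses of Theorem 2 make both $r\kappa^2\varepsilon^2$ and $\kappa^2\lambda(r\lambda+u)/n$ smaller than any prescribed constant. Lemma 3 then gives (4), which proves Theorem 2. The lemma is proved in Appendix D.

## 5 Conclusions

A long third mode need not make tensor RPCA less robust. The factor $1/n_3$ is unavoidable under incoherence alone, but it disappears for tensors with spread singular subspaces, including typical random ones. Three questions remain open here.

- *Conditioning.* The factor $\kappa^2$ comes only from the initialization. We do not know whether it is necessary for efficient algorithms whose tolerance is independent of $n_3$.
- *Unknown ranks.* The trimming rule uses the exact multi-rank to recognize damaged frequencies.
- *Missing entries.* We have not treated robust tensor completion at small sampling rates.

## References

- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
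- D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, 1984.
- H. Cai, J. Liu and W. Yin. Learned robust PCA: a scalable deep unfolding approach for high-dimensional outlier detection. *NeurIPS*, 2021.
- E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
- E. Candès, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.
- V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 2011.
- H. Dong, T. Tong, C. Ma and Y. Chi. Fast and provable tensor robust principal component analysis via scaled gradient descent. *Inf. Inference*, 2023.
- L. Feng, C. Zhu, Y. Liu, S. Ravishankar and L. Huang. Learnable scaled gradient descent for guaranteed robust tensor PCA. arXiv:2501.04565, 2025.
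- V. Guruswami, J. Lee and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica*, 2010.
- E. Kernfeld, M. Kilmer and S. Aeron. Tensor–tensor products with invertible linear transforms. *Linear Algebra Appl.*, 2015.
- C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin and S. Yan. Tensor robust principal component analysis with a new tensor nuclear norm. *IEEE TPAMI*, 2020.
- P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain. Non-convex robust PCA. *NIPS*, 2014.
- H. Qiu, Y. Wang, S. Tang, D. Meng and Q. Yao. Fast and provable nonconvex tensor RPCA. *ICML*, 2022.
- P. Rousseeuw. Least median of squares regression. *J. Amer. Statist. Assoc.*, 1984.
- B. Shen, Y. Zhang and Z. Kong. Robust tensor principal component analysis: exact recovery via deterministic model. arXiv:2008.02211, 2020.
- T. Tong, C. Ma and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR*, 2021.
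- J. Tropp. A comparison principle for functions of a uniformly random subspace. *Probab. Theory Related Fields*, 2012.
- P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT*, 1972.
- T. Wu. Guaranteed nonconvex low-rank tensor estimation via scaled gradient descent. arXiv:2501.01696, 2025.
- X. Yi, D. Park, Y. Chen and C. Caramanis. Fast algorithms for robust PCA via gradient descent. *NIPS*, 2016.

## Appendix A: Technical Lemmas

**Lemma 4 (Outlier removal).** *Let $\mathcal S_\star$ be $\alpha$-sparse. For any $\mathcal M$, the tensor $\mathcal E=\mathcal S_\star-\mathsf T_\alpha(\mathcal Y-\mathcal M)$ satisfies*
$$\|\mathcal E\|_F\le2.5\|\mathcal X_\star-\mathcal M\|_\alpha,\qquad\|\mathsf P_U\mathcal E\|_F\vee\|\mathsf P_V\mathcal E\|_F\le\theta\|\mathcal E\|_F.$$

*Proof.* Put $\Delta=\mathcal X_\star-\mathcal M$ and $\mathcal W=\mathcal Y-\mathcal M=\mathcal S_\star+\Delta$. Let $\Omega$ be the support of $\mathcal S_\star$, and let $\Lambda$ be the set of positions kept by $\mathsf T_\alpha$. With subscripts denoting restriction,
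$$\mathcal E=\mathcal W_{\Omega\setminus\Lambda}-\Delta_{\Omega\cup\Lambda}.$$
The set $\Omega\cup\Lambda$ has at most $3d_i$ positions in each mode-$i$ tube. Hence the second term has norm at most $\|\Delta\|_\alpha$.

Every position of $\Omega\setminus\Lambda$ is unselected in at least one of its two tubes. Fix a mode-$i$ tube. At least $d_i$ of its $2d_i$ selected positions lie outside $\Omega$. At those positions $\mathcal W=\Delta$, and their magnitudes dominate those of all unselected entries. At most $d_i$ unselected positions lie in $\Omega$. The squared norm of $\mathcal W$ on them is thus at most the sum of the $d_i$ largest squared entries of $\Delta$ in the tube. Summing over tubes gives
$$\|\mathcal W_{\Omega\setminus\Lambda}\|_F^2\le\|\Delta\|_{(1)}^2+\|\Delta\|_{(2)}^2.$$
The first claim follows because $1+\sqrt2<2.5$.

Since $\mathcal E$ is supported on $\Omega\cup\Lambda$, applying Definition 2 to $\mathsf P_U\mathcal E$ gives
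$$\|\mathsf P_U\mathcal E\|_F^2=\langle\mathcal E,\mathsf P_U\mathcal E\rangle\le\|\mathcal E\|_F\|\mathsf P_U\mathcal E\|_{(1)}\le\theta\|\mathcal E\|_F\|\mathsf P_U\mathcal E\|_F.$$
The same argument applies to $\mathsf P_V$. ∎

The next lemma shows that a slice passing our two tests is affected only by the part of the error that meets its true singular subspaces.

**Lemma 5 (Truncation).** *Let $X=UGV^H$ be a compact SVD of rank $s$, with all diagonal entries of $G$ at least $\tau>0$. Let $Z=X+E$, and let $M$ be a rank-$s$ truncated SVD of $Z$. If $\sigma_{s+1}(Z)\le\tau/2$, then*
$$\|M-X\|_F\le\Big(3+\frac{2\|Z\|}\tau\Big)p,\qquad p=\|U^HE\|_F\vee\|EV\|_F.$$

*Proof.* The case $s=0$ is trivial. Let $P$ and $Q$ project onto the retained left and right singular vectors. Then $N=Z-M=(I-P)Z=Z(I-Q)$ has norm at most $\tau/2$. Put $F=(I-P)U$ and $H=(I-Q)V$. From $XV=UG$ and $X^HU=VG$ we get
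$$FG=NH-(I-P)EV,\qquad HG=N^HF-(I-Q)E^HU.$$
Thus $\|FG\|_F\le\frac12\|HG\|_F+p$ and $\|HG\|_F\le\frac12\|FG\|_F+p$. It follows that $\|FG\|_F\le2p$ and $\|F\|_F\le2p/\tau$.

Next, $\|P(I-UU^H)\|_F^2=s-\|PU\|_F^2=\|F\|_F^2$, and
$$M-X=PUU^HE+P(I-UU^H)Z-FGV^H.$$
The three terms have Frobenius norms at most $p$, $2p\|Z\|/\tau$ and $2p$. ∎

## Appendix B: Proof for Tensor RPCA

### B.1 Proof of Lemma 1

Let $e=\|\mathcal X_t-\mathcal X_\star\|_F$ and $\mathcal E=\mathcal S_\star-\mathcal S_{t+1}$. Lemma 4 gives $\|\mathcal E\|_F\le2.5e$, which is the second claim.

Let $X,X_\star,E,D$ be the block-diagonal matrices formed from the transformed slices of $\mathcal X_t,\mathcal X_\star,\mathcal E,\mathcal D$. Form $U$ in the same way from the $U_k$. With $\Delta=X_\star-X$, we have $D=\Delta+E$.

By Weyl's inequality, the $k$-th block of $X$ has rank exactly $r_k$, and $\|X^\dagger\|\le1/(0.97\sigma)$. The factors therefore have full column rank, and the update is defined. Put $P=XX^\dagger$ and $Q=X^\dagger X$. Multiplying the updated factors gives
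$$X_+=X+\eta(PD+DQ)+\eta^2DX^\dagger D.$$
This formula commutes with conjugation, so $\mathcal X_{t+1}$ is real. With $\Delta_\perp=(I-P)\Delta(I-Q)$,
$$X_\star-X_+=\big[\Delta-\eta(P\Delta+\Delta Q+\Delta_\perp)\big]+\eta\Delta_\perp-\eta(PE+EQ)-\eta^2(DQ)X^\dagger(PD).$$

**First term.** The bracket multiplies $P\Delta Q$ by $1-2\eta$ and the other three orthogonal blocks of $\Delta$ by $1-\eta$. Since $\eta\le2/3$, its norm is at most $(1-\eta)e$.

**Second term.** We have $(I-P)X_\star=(I-P)\Delta$ and $X_\star(I-Q)=\Delta(I-Q)$. Hence $\Delta_\perp=(I-P)\Delta X_\star^\dagger\Delta(I-Q)$, and $\|\Delta_\perp\|_F\le e^2/\sigma\le0.03e$.

**Third term.** We have $\|P(I-UU^H)\|=\|(I-UU^H)\Delta X^\dagger\|\le0.031$. Lemma 4 then gives
$$\|PE\|_F\le\|U^HE\|_F+0.031\|E\|_F\le2.5(\theta+0.031)e\le0.095e.$$
The same bound holds for $\|EQ\|_F$.

**Fourth term.** By the previous step, $\|DQ\|_F\vee\|PD\|_F\le1.095e$. This term therefore has norm at most $\eta^2(1.095e)^2/(0.97\sigma)\le0.025\eta e$.

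Adding the four bounds gives $\|X_\star-X_+\|_F\le(1-\eta+0.245\eta)e\le(1-0.75\eta)e$. ∎

### B.2 Proof of Lemma 2

In each round, $\mathcal Z=\mathcal X_\star+\mathcal E$ with $\mathcal E$ as in Lemma 4. We show by induction that, in the round with parameter $m$,
$$\|\mathcal E\|_F\le\tfrac12\sqrt m\,\sigma.\tag{6}$$
In the first round $\mathcal M=0$ and $n_3<2m$. Lemma 4 gives $\|\mathcal E\|_F\le2.5\beta\sqrt{2m}\,\sigma$, so (6) holds.

Assume (6). Then at most $m-1$ frequencies satisfy $\|\bar E_k\|>\sigma/2$. By Weyl's inequality, all the others satisfy
$$a_k\le\sigma/2,\qquad b_k\le(\kappa+\tfrac12)\sigma.$$
These bounds therefore hold for $a_{(m)}$ and $b_{(m)}$. Consequently they hold at every retained frequency, including any where $\bar E_k$ is large.

Apply Lemma 5 with $\tau=\sigma$ at each $k\notin B$. Its prefactor is at most $4+2\kappa\le6\kappa$. Summing squares and using Lemma 4, the new estimate obeys
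$$\|\mathcal X_\star-\mathcal X_B-\mathcal M\|_F\le6\kappa\big(\|\mathsf P_U\mathcal E\|_F^2+\|\mathsf P_V\mathcal E\|_F^2\big)^{1/2}\le6\sqrt2\,\kappa\theta\|\mathcal E\|_F.\tag{7}$$
Also $|B|\le2(m-1)$. Combining (6), (7) and the definition of $\beta$,
$$\|\mathcal X_\star-\mathcal M\|_\alpha\le(\beta+3\kappa\theta)\sqrt{2m}\,\sigma\le\tfrac1{10}\sqrt{2m}\,\sigma.$$
By Lemma 4, the next round has $\|\mathcal E\|_F\le\frac14\sqrt{2m}\,\sigma=\frac12\sqrt{m/2}\,\sigma$. This completes the induction.

In the last round $m=1$, so $B$ is empty. Then (6) and (7) give $\|\mathcal X_\star-\mathcal X_0\|_F\le3\sqrt2\,\sigma/150<0.03\sigma$. ∎

### B.3 Proof of Theorem 3

Let $\mathcal E_j=\mathcal Z-\mathcal X_\star$ in round $j$. Lemma 4 and (3) give $\|\mathcal E_1\|_F\le2.5\theta\|\mathcal X_\star\|_F$.

If $k\in B$, Weyl's inequality shows that the $k$-th transformed slice of $\mathcal E_j$ has norm greater than $\tau_k/2$. Since $\|G_k\|_F\le\sqrt r\kappa_0\tau_k$, we obtain
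$$\|\mathcal X_B\|_F\le2\sqrt r\kappa_0\|\mathcal E_j\|_F.$$
For $k\notin B$, Lemma 5 applies with $\tau=\tau_k$ and yields (7) with $\kappa_0$ in place of $\kappa$. By (3) and Lemma 4,
$$\|\mathcal E_{j+1}\|_F\le2.5(2\sqrt r+6\sqrt2)\kappa_0\theta\|\mathcal E_j\|_F\le\tfrac15\|\mathcal E_j\|_F.$$
After round $j$ we therefore have
$$\|\mathcal X_\star-\mathcal M\|_F\le3\sqrt r\kappa_0\|\mathcal E_j\|_F\le7.5\sqrt r\kappa_0\theta\,5^{1-j}\|\mathcal X_\star\|_F\le5^{-j}\|\mathcal X_\star\|_F.$$
Finally, $\|\mathcal X_\star\|_F\le\sqrt{s_r}\kappa\sigma$ and $1/34<0.03$, so Lemma 1 applies after the stated number of rounds. ∎

## Appendix C: Proof for Incoherent Tensors

Transposing every frontal slice exchanges modes 1 and 2 and replaces $(U_k,V_k)$ by $(V_k^*,U_k^*)$. Both (2) and the random model are preserved, with $n_1$ and $n_2$ exchanged. Here and in Appendix D, it therefore suffices to bound $\|\cdot\|_{(1)}$.

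### C.1 Proof of Corollary 1

Let $x$ be a lateral slice of $\mathsf P_U\mathcal A$. Then $\bar x_k=U_kz_k$ for vectors $z_k$ with $\sum_k\|z_k\|_2^2=\|x\|_F^2$. Cauchy–Schwarz and (2) give
$$x_{il}^2=\Big|\sum_k\Phi_{kl}^*U_k(i,:)z_k\Big|^2\le\frac{\mu s_r}{n_1n_3}\sum_k|\Phi_{kl}|^2\|z_k\|_2^2.$$
Sum over at most $3\alpha n_1$ indices $i$ for each $l$, then over $l$, and then over the lateral slices. The rows of $\Phi$ have unit norm, so $\theta^2\le3\alpha\mu s_r/n_3$. The hypothesis gives $r\kappa^2\theta^2\le3\cdot10^{-5}<150^{-2}$, and (4) follows from (3). ∎

### C.2 Proof of Proposition 1

Index the third mode modulo $n_3$, and write $\Phi_{kl}=\omega^{kl}/\sqrt{n_3}$ with $\omega$ a primitive $n_3$-th root of unity. Give each index $i\le n$ a label $(g_i,h_i)\in\{1,\dots,r\}\times\mathbb Z_{n_3}$, using every label $n/(n_3r)$ times. Define
$$\mathcal X(i,j,l)=\mathbf 1\{g_i=g_j,\ l=h_i-h_j\}.$$
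Each mode-1 and mode-2 tube has exactly $n/(n_3r)$ nonzero entries, and each mode-3 tube has at most one. Moreover,
$$\bar X_k=\frac n{r\sqrt{n_3}}U_kU_k^H,\qquad U_k(i,g)=\sqrt{r/n}\;\omega^{kh_i}\,\mathbf 1\{g_i=g\}.$$
The columns of $U_k$ are orthonormal, so $r_k=r$ and $\kappa=1$. Finally, $\sum_k\|U_k(i,:)\|_2^2=n_3r/n$, which is (2) with $\mu=n_3$. ∎

## Appendix D: Proof for Random Singular Subspaces

We use Gaussian concentration in the following form (Boucheron et al., 2013, Theorem 5.5). If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then for $t,w\ge0$,
$$\mathbb Ee^{tf}\le e^{t\mathbb Ef+t^2L^2/2},\qquad\text{and hence}\qquad\mathbb P\big(f>\mathbb Ef+L\sqrt{2w}\big)\le e^{-w}.\tag{8}$$

### D.1 A Potential Function

We need a measure of how far an entry exceeds its standard deviation, which grows little when independent Gaussian noise is added. Let $q\ge2$ be the smallest even integer with $4^{-q}\le\alpha$. Then $q\le C\log(1/\alpha)$. For $x\in\mathbb R$ and $v\ge0$, define
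$$b=4\sqrt{qv},\qquad g(x,v)=(x^q+b^q)^{1/q}-b,\qquad\psi=g^2.$$
The function $g$ is nonnegative and 1-Lipschitz in $x$, and
$$|x|\le g(x,v)+4\sqrt{qv}.\tag{9}$$

**Lemma 6.** *For $\xi\sim N(0,1)$, $x\in\mathbb R$ and $v,w\ge0$,*
$$\mathbb E\,\psi(x+\sqrt w\,\xi,\,v+w)\le\psi(x,v)+8\alpha w.$$

*Proof.* By continuity we may assume $v>0$. Gaussian integration by parts shows that the derivative of the left side in $w$ is the expectation of $\psi_v+\frac12\psi_{xx}$. We bound this function pointwise.

Put $\rho=(x^q+b^q)^{1/q}$, $y=|x|/\rho$ and $s=y^q<1$. Then $g/\rho=1-(1-s)^{1/q}$, so
$$\frac sq\le\frac g\rho\le\frac1q\log\frac1{1-s}\le\frac s{q(1-s)}.$$
Direct differentiation gives $g_x^2=y^{2q-2}$ and $g_{xx}=(q-1)y^{q-2}(1-s)/\rho$. Hence
$$\tfrac12\psi_{xx}=g_x^2+gg_{xx}\le2y^{2q-2}.$$
Next, $\partial g/\partial b=(1-s)^{1-1/q}-1\le-s/2$ and $db/dv=8q/b$. Since $g/b\ge g/\rho\ge s/q$, we get $\psi_v\le-8s^2$. Therefore
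$$\psi_v+\tfrac12\psi_{xx}\le2y^{2q-2}(1-4y^2)\le8\cdot4^{-q}\le8\alpha,$$
because the middle expression is positive only for $y<1/2$. ∎

### D.2 Products with a Gaussian Tensor

Let $\mathcal A\in\mathbb R^{n_1\times r\times n_3}$ have independent $N(0,1)$ entries. If $k\ne k'$, orthogonality of rows $k$ and $k'$ shows that the real and imaginary parts of row $k$ are orthogonal, each with squared norm $1/2$. Thus $\bar A_k$ is a standard real Gaussian matrix if $k=k'$, and a standard complex one otherwise. Slices from different classes are independent, because the corresponding real subspaces are orthogonal.

For $z\in\mathbb R^{r\times1\times n_3}$, the entry $(\mathcal A*z)_{il}$ is a centered real Gaussian variable with variance
$$v_l(z)=\sum_k|\Phi_{kl}|^2\|\bar z_k\|_2^2,\qquad\text{where}\quad\sum_lv_l(z)=\|z\|_F^2.$$
Define
$$\Gamma(z)=\Big(\sum_{i,l}\psi\big((\mathcal A*z)_{il},\,v_l(z)\big)\Big)^{1/2}.$$
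Inequality (9), and Lemma 6 with $x=v=0$, give respectively
$$\|\mathcal A*z\|_{(1)}\le\Gamma(z)+\sqrt{48q\alpha n_1}\,\|z\|_F,\qquad\mathbb E\,\Gamma(z)^2\le8\alpha n_1\|z\|_F^2.\tag{10}$$

**Lemma 7.** *For $u\ge1$, with probability at least $1-2e^{-u}$, every $z\in\mathbb R^{r\times1\times n_3}$ satisfies*
$$\|\mathcal A*z\|_{(1)}\le C\big(\varepsilon\sqrt{n_1}+\sqrt{\lambda(r\lambda+u)}\big)\|z\|_F.$$

*Proof.* **One increment.** Fix $z$ and $\tilde z$ whose transforms are supported on disjoint sets of classes. Then $\mathcal A*z$ and $\mathcal A*\tilde z$ are independent, and $v_l(z+\tilde z)=v_l(z)+v_l(\tilde z)$.

Condition on $\mathcal A*z$. Since $g$ is 1-Lipschitz, $\Gamma(z+\tilde z)$ is a $\|\tilde z\|$-Lipschitz function of the Gaussian components on the classes of $\tilde z$. By Lemma 6, its conditional second moment is at most $\Gamma(z)^2+8\alpha n_1\|\tilde z\|_F^2$. Hence (8) gives, with probability at least $1-e^{-w}$,
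$$\Gamma(z+\tilde z)\le\sqrt{\Gamma(z)^2+8\alpha n_1\|\tilde z\|_F^2}+\sqrt{2w}\,\|\tilde z\|.\tag{11}$$

**Discretization.** The space $\mathbb R^{r\times1\times n_3}$ is an orthogonal sum of subspaces, one per class, each of dimension at most $2r$. In the unit ball of each, choose a $1/(2\sqrt{n_3})$-net with at most $(1+4\sqrt{n_3})^{2r}$ points. Call these points *atoms*. Their total number $N$ satisfies $\log(N+1)\le Cr\lambda$. Set $w_0=2\log(N+1)+u$.

For $0\le j\le J$, consider all pairs $(z,\tilde z)$ in which each member is a sum of at most $2^j$ atoms, all from distinct classes. There are at most $(N+1)^{2^{j+1}}$ such pairs. Apply (11) to each of them with $w=2^jw_0$. The total failure probability is at most $\sum_{j\ge0}e^{-2^ju}\le2e^{-u}$. We work on the event that none of these inequalities fails.

**Summation over blocks.** Let $z$ be a sum of one atom from each class. Sort these atoms by decreasing Frobenius norm, and let $z_j$ be the sum of those in positions $2^j,\dots,2^{j+1}-1$. Then $z=\sum_{j=0}^Jz_j$.

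Sorting gives $\|z_j\|\le2^{-(j-1)/2}\|z_{j-1}\|_F$ for $j\ge1$. By Cauchy–Schwarz,
$$\sum_{j=0}^J2^{j/2}\|z_j\|\le(1+\sqrt{2J})\|z\|_F.$$
Apply (11) successively to the pairs $(z_0+\dots+z_{j-1},\,z_j)$, starting from $\Gamma(0)=0$. Using $\sqrt{(x+y)^2+a}\le\sqrt{x^2+a}+y$ for $x,y,a\ge0$, we obtain
$$\Gamma(z)\le\Big(8\alpha n_1\sum_j\|z_j\|_F^2\Big)^{1/2}+\sqrt{2w_0}\sum_j2^{j/2}\|z_j\|\le\Big(\sqrt{8\alpha n_1}+\sqrt{2w_0}\,(1+\sqrt{2J})\Big)\|z\|_F.$$
Together with (10), this proves the claimed inequality for every such $z$. Denote its prefactor by $K_0$.

**Extension to all $z$.** Every point of the unit ball lies within $1/2$ of such a sum of atoms, which then has norm at most $3/2$. The supremum $K_1$ of the seminorm $\|\mathcal A*z\|_{(1)}$ over the unit ball therefore satisfies $K_1\le\frac32K_0+\frac12K_1$. Thus $K_1\le3K_0$. ∎

### D.3 Proof of Lemma 3

Write the polar decompositions $\bar A_k=W_kH_k$, where $H_k=(\bar A_k^H\bar A_k)^{1/2}$. By rotational invariance, $W_k$ is uniformly distributed and independent of $H_k$, and $\mathbb EH_k=h_kI$ for a scalar $h_k=h_{k'}$. We may realize $U_k$ as the first $r_k$ columns of $W_k$, with the $V_k$ independent of $\mathcal A$.

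For a fixed unit vector $x$, the chi-square tail bound shows that $\|\bar A_kx\|_2^2/n_1$ is within $1/4$ of one, except with probability $2e^{-cn_1}$. A union bound over a $1/4$-net of the sphere gives $\|H_k^2/n_1-I\|\le1/2$, except with probability $2\cdot9^{2r}e^{-cn_1}$. Since $n\ge C(r+\lambda+u)$,
$$\mathbb P\big(\sigma_r(\bar A_k)<\sqrt{n_1/2}\big)\le\frac{e^{-u}}{2n_3}\le\frac14.\tag{12}$$
In particular, $h_k\ge\frac34\sqrt{n_1/2}\ge\sqrt{n_1}/2$.

**Bound of $\theta$.** Except with probability $3e^{-u}$, the conclusion of Lemma 7 holds and $\sigma_r(\bar A_k)\ge\sqrt{n_1/2}$ for all $k$. Let $x$ be a lateral slice of a tensor in the range of $\mathsf P_U$. Then $x=\mathcal A*z$ for the real tensor $z$ with $\bar z_k=\bar A_k^\dagger\bar x_k$, and $\|z\|_F\le\sqrt{2/n_1}\,\|x\|_F$. Hence
$$\|x\|_{(1)}\le C\Big(\varepsilon+\sqrt{\lambda(r\lambda+u)/n_1}\Big)\|x\|_F.$$
Summing squares over lateral slices gives the mode-1 bound on $\theta$.

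**Bound of $\beta$.** Condition on the $V_k$ and fix a nonempty symmetric $B$. Define the real tensor $\mathcal K$ by $\bar K_k=h_k^{-1}G_kV_k^H$ for $k\in B$, padded with zero rows to height $r$, and by $\bar K_k=0$ otherwise. Then
$$\mathcal X_B=\mathbb E\big[\mathcal A*\mathcal K\mid(W_k)_k\big],\qquad\|\mathcal K\|\le\frac{2\kappa\sigma}{\sqrt{n_1}},\qquad\|\mathcal K\|_F\le2\kappa\sigma\sqrt{\frac{r|B|}{n_1}}.$$
The function $f(\mathcal A)=\|\mathcal A*\mathcal K\|_{(1)}$ is convex and $\|\mathcal K\|$-Lipschitz. Applying (10) to each lateral slice of $\mathcal K$ gives
$$\mathbb Ef\le(\mathbb Ef^2)^{1/2}\le C\varepsilon\sqrt{n_1}\,\|\mathcal K\|_F.$$
By Jensen's inequality, $\mathbb E\exp(t\|\mathcal X_B\|_{(1)})\le\mathbb Ee^{tf}$ for $t\ge0$. The tail bound in (8) for $f$ therefore also holds for $\|\mathcal X_B\|_{(1)}$. Taking $w=|B|(\lambda+u)$ gives
$$\|\mathcal X_B\|_{(1)}\le C\kappa\sigma\sqrt{|B|}\Big(\sqrt r\,\varepsilon+\sqrt{(\lambda+u)/n_1}\Big)$$
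except with probability $e^{-|B|(\lambda+u)}$. The total failure probability over all $B$ is at most $\sum_{j\ge1}n_3^j(2n_3)^{-j}e^{-ju}\le e^{-u}$.

The mode-1 bounds thus fail with probability at most $4e^{-u}$. By the transposition symmetry in Appendix C, the same holds for mode 2. This proves Lemma 3. ∎
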